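# Linear Reinforcement Learning with Ball Structure Action Space Is NP-Hard with Two Parameter Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Reinforcement Learning (RL) where the optimal action-value function is linear and the action features at every state form a Euclidean ball. Jia, Jia, Madeka and Foster (2023) solved this problem efficiently when the unknown parameters of all $H$ steps have the same norm, and asked whether that assumption can be removed. We prove that, for polynomial-time learning, it cannot be removed unless $\mathrm{NP}=\mathrm{RP}$. The problem is NP-hard at constant accuracy as soon as the norms may take two known values, which can be arbitrarily close. This holds with known deterministic transitions and a generative model, and under trajectory feedback it holds in dimension two. Hardness persists for a relative difference of $H^{-2/3+\eta}$ between the norms, whereas a difference of at most $1/(128dH^2)$ can be handled in polynomial time. For arbitrary norms we give an algorithm whose running time is optimal, up to logarithmic factors in the exponent, under the randomized Exponential Time Hypothesis.

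**Keywords:** Markov Decision Process, Reinforcement Learning, Computational Complexity

## 1 Introduction

A linear optimal action-value function $Q^*$ is not enough for efficient RL (Weisz et al., 2021). Most positive results therefore restrict the transitions or the Bellman backups. Jia et al. (2023) proposed to restrict the actions instead. They conjectured that a learner who can move in every direction of feature space, at every state, should be able to learn efficiently, and they modeled this by letting each action set be a ball.

They gave efficient algorithms in two cases. In the first, all states of a step share one action set. In the second, the radius depends on the state, but the parameters $\theta_1^*,\dots,\theta_H^*$ share one norm, which is found by grid search. They left different norms as an open problem.

The equal-norm assumption looks like an artifact of the grid search. With ball action sets, the optimal policy plays in the direction of $\theta_h^*$ at every state of step $h$, and only $H$ scalars enter the Bellman equations nonlinearly. Moreover, the known computational lower bounds for linear optimal values (Kane et al., 2022, 2023) use one parameter for all steps, which is a case that ball structure makes easy.

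Our main result is that the assumption is essential: **one norm is easy, and two norms are NP-hard**. Thus freedom to explore every direction makes linear RL statistically tractable but leaves it computationally intractable. We complement the lower bound with two algorithms, which give the following picture.

| Norms of the parameters | Result |
|---|---|
| All equal | Polynomial time (Jia et al., 2023) |
| Relative difference at most $1/(128dH^2)$ | Polynomial time (Theorem 2) |
| Two values, relative difference at most $H^{-2/3+\eta}$ | NP-hard at inverse polynomial accuracy (Theorem 1) |
| Two values, arbitrarily small constant difference | NP-hard at constant accuracy (Theorem 1) |
| Arbitrary, with $d\le H$ | Time $2^{\tilde\Theta(H)}$ with polynomially many trajectories, and $2^{\tilde\Theta(\sqrt H)}$ with no limit on them (Theorems 1 and 3) |

The lower bounds in the last row assume the randomized Exponential Time Hypothesis (rETH).

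### 1.1 Organization of the Paper

Section 2 defines the problem and Section 3 discusses earlier work. Section 4.1 presents the lower bound, Section 4.2 presents the algorithms, and Section 5 concludes. Complete proofs are in Appendices A and B.

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean norm, $B_2(\rho)$ for the centered ball of radius $\rho$, and $\mathbf e_i$ for a standard basis vector. We put $\operatorname{dir}(x)=x/\|x\|$ and $\operatorname{dir}(0)=0$. A tilde hides factors polylogarithmic in $d,H,1/\epsilon$ and $1/\delta$. Auxiliary symbols are reused between the lower bound and the algorithms.

## 2 Background

### 2.1 Preliminaries

We consider an episodic Markov Decision Process (MDP) with horizon $H$, whose steps have disjoint sets of states. A policy $\pi$ maps each state to an available action. We write $V^\pi$ for its expected total reward and $V^*$ for the largest such value. The optimal value functions of step $h$ are $V_h^*$ and $Q_h^*$. A policy is $\epsilon$-optimal if $V^*-V^\pi\le\epsilon$.

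We use rETH in the following standard form: no bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $n_0$ clauses in time $2^{o(n_0)}$.

### 2.2 Our problem setting

We keep the assumptions of Jia et al. (2023), except for the equality of the norms.

**Assumption 1 (Linear $Q^*$).** There are unknown $\theta_1^*,\dots,\theta_H^*\in\mathbb R^d$ with $Q_h^*(s,a)=\langle\varphi(s,a),\theta_h^*\rangle$.

**Assumption 2 (Ball structure).** The action set of a state $s$ is $B_2(\rho(s))\subset\mathbb R^d$ with $\rho(s)>0$, and $\varphi(s,a)=\varphi(s)+a$.

**Assumption 3 (Boundedness).** We have $\|\varphi(s,a)\|\le1$ and $\|\theta_h^*\|\le1$. On every trajectory, the total reward and $\sum_h\rho(s_h)$ lie in $[0,1]$.

The norms have *spread at most $\alpha$* if $\min_h\|\theta_h^*\|\ge(1-\alpha)\max_h\|\theta_h^*\|$.

The first two assumptions give $V_h^*(s)-Q_h^*(s,a)=\rho(s)\|\theta_h^*\|-\langle a,\theta_h^*\rangle$. Telescoping the Bellman equations, as Jia et al. do, yields

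$$V^*-V^\pi=\mathbb E^\pi\sum_{h=1}^H\Big(\rho(s_h)\|\theta_h^*\|-\langle a_h,\theta_h^*\rangle\Big).\tag{1}$$

Every summand is nonnegative.

**Definition 1 (Trajectory learning).** The learner submits a policy and observes the radii and the total reward of one trajectory. The offsets $\varphi(s)$ are not provided.

**Definition 2 (Full access).** The transitions are deterministic, and the learner is given polynomial-time programs for the transitions, for $\rho$ and for $\varphi$. It may sample the reward of any state-action pair.

Our algorithms need only trajectory learning, the model of Jia et al., and they allow stochastic transitions. We count their arithmetic operations, including square roots.

In the lower bound, a learner is a randomized Turing machine that plays rational actions and succeeds with probability at least $2/3$. Its running time includes executing the policies it submits and executing its output policy once.

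## 3 Related Literature

Linear $Q^*$ alone can require exponentially many samples (Weisz et al., 2021; Wang et al., 2021). Under ball structure, $V_h^*(s)$ is linear in $(\varphi(s),\rho(s))$. When features and individual rewards are observed, polynomial sample complexity therefore follows from the linear $Q^*/V^*$ result of Du et al. (2021). That result gives no efficient implementation.

The closest lower bounds are those of Kane et al. (2022, 2023). They prove that linear $Q^*/V^*$ is NP-hard with two or three actions. Under rETH they obtain the time lower bound $\exp(\tilde\Omega(\min\{d,H\}^{1/4}))$, and also $\exp(\tilde\Omega(\sqrt H))$ when $d$ is quasi-polynomial in $H$. They give an $\exp(\tilde O(\sqrt H))$ algorithm for their setting, which has deterministic transitions and few actions. Karimi and Tan (2025) prove hardness under partial $q^\pi$-realizability.

We borrow the outer plan of Kane et al.: start from a gap version of 3-SAT, proceed in rounds, and let the informative part of the reward decay until it can be simulated. The use of geometric decay goes back to Weisz et al. (2021). Their constructions force the decay through the choice of available actions. We cannot do this, since every direction must be playable, so we need a different mechanism.

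Computationally efficient algorithms exist under linear Bellman completeness, with few actions (Golowich and Moitra, 2024), deterministic transitions (Mhammedi et al., 2026), or bounded coefficients (Fan, 2026). Theorem 1 shows that ball action sets cannot replace completeness in such results.

Several of our tools are classical. The lower bound uses the approachability argument of Blackwell (1956), local marginals in the style of Sherali and Adams (1990), and expander codes (Tanner, 1981; Sipser and Spielman, 1996). Guruswami et al. (2010) also use such codes to make real vectors well spread. Our algorithms use the radius doubling of Jia et al. and elimination with a volume argument (Jiang et al., 2017; Du et al., 2021). They also use the fact that a greedy action on a curved set has quadratic loss (Rusmevichientong and Tsitsiklis, 2010; Duan and Wainwright, 2024).

## 4 The Complexity of Ball Structure RL

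### 4.1 Two Different Norms

#### 4.1.1 Intuition and key ideas

**Debt.** A hidden $0/1$ vector $x^*$ encodes a satisfying assignment of a formula. We arrange that both $\theta_h^*$ and $\|\theta_h^*\|$ are known affine functions of $x^*$. Each state then has optimal value $v+\langle c,x^*\rangle$, where $v$ and $c$ can be computed from the history. We call $c$ the *debt*. If the debt is exponentially small at the last step, the reward can be simulated without $x^*$. The learner changes the debt through its actions, and the environment may respond only by choosing radii.

**Chords.** Take a point $o$ of norm $1-\alpha$ in the plane, and a chord of the unit circle through $o$ with endpoints $o+p$ and $o+q$. If $x,x'\in\{0,1\}$ are not both one, then

$$\|o+xp+x'q\|=1-\alpha+\alpha(x+x').$$

Suppose the debt has positive coefficients $y,y'$ on $x,x'$, and choose the chord so that $yp+y'q\approx0$. The learner's action then moves the debt almost orthogonally to itself, while the norm term in (1) lowers both coefficients. For a suitable radius, the debt shrinks whatever the learner plays.

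**Unsatisfiability supplies the pairs.** We need many such pairs of positive coefficients in every possible debt. We encode the formula with an expander code so that this holds whenever the formula is far from satisfiable. A debt that fails to shrink is then a certificate of satisfiability.

#### 4.1.2 Lower Bound

For an integer $k$, put $\alpha=2/(k^2+1)$; this form keeps the construction rational. Let $\mathcal M_\alpha$ be the class of MDPs with deterministic transitions that satisfy Assumptions 1–3 and have $\|\theta_h^*\|\in\{1-\alpha,1\}$ for all $h$.

**Theorem 1.** *There are absolute constants $k_0,c_0,C_0>0$ with the following property. For $k\ge k_0$, consider the task of finding a $c_0\alpha^3$-optimal policy in $\mathcal M_\alpha$ for all sufficiently large $H$, either under full access with $d\le H$ or under trajectory learning with $d=2$.*

*(a) For each fixed $k$, no learner solves the task in time $\mathrm{poly}(H)$ unless $\mathrm{NP}=\mathrm{RP}$.*

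*(b) For each fixed $\eta>0$, the same holds when $k$ varies subject to $H^{-2/3}\le\alpha\le H^{-2/3+\eta}$.*

*(c) Fix $k$ and a nondecreasing, polynomial-time computable integer function $1\le L(H)\le\sqrt H$. Under rETH, no learner solves the task with at most $2^{L(H)}$ samples in time*
$$\mathrm{poly}(H)\cdot2^{H/(L(H)\log^{C_0}H)}.$$

**Proof Sketch of Theorem 1.** Given a formula, we run the learner with rewards that ignore the debt. If it reaches a terminal state with large debt, the formula is satisfiable. Otherwise the simulation is almost exact. For a satisfiable formula, the learner then returns a near-optimal policy, whose first actions reveal most of a satisfying assignment. Appendix A gives the details.

### 4.2 Nearly Equal Norms and Arbitrary Norms

#### 4.2.1 Intuition and key ideas

**Queries and passes.** For $u\in B_2(1)^H$, let $\pi_u$ play $a_h=\rho(s_h)u_h$. Given a tolerance $\nu$, put $\iota=\nu/(6H)$. A *query* of $u$ averages enough trajectories to estimate $V^{\pi_u}$ and every $\mathbb E^{\pi_u}\rho(s_h)$ within $\iota$. Denote the estimated radii by $\hat\rho_h$.

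For each $h$ we store a reference radius $r_h$, initially $\iota$, and a prefix $(u_1,\dots,u_{h-1})$, initially zero. Whenever a query returns $\hat\rho_h>2r_h$, we set $r_h=\hat\rho_h$, store that query's prefix, and restart the algorithm. A run between restarts is a *pass*. Within a pass, we estimate

$$\vartheta_h=r_h\theta_h^*,\qquad z_h=\|\vartheta_h\|\le1.$$

**Comparisons.** A *comparison at step $h$* queries two sequences $u,u'$ that begin with the prefix stored for $h$. It returns the difference $y$ of their estimated values, together with the weights $\omega_k=\hat\rho_k/r_k$ and $\omega_k'=\hat\rho_k'/r_k$. If there is no restart, these weights lie in $[0,2]$. We show that $y$ is within $\nu$ of

$$\langle u_h-u_h',\vartheta_h\rangle-\sum_{k>h}\Big[\omega_k\big(z_k-\langle u_k,\vartheta_k\rangle\big)-\omega_k'\big(z_k-\langle u_k',\vartheta_k\rangle\big)\Big].\tag{2}$$

**Nearly equal norms.** Solving (2) backwards can amplify errors exponentially. For small spread we avoid this in two ways. At a later step with large $z_k$ we play greedily, so its loss is quadratic in our error. At a later step with small $z_k$ we play zero and subtract its nearly known loss.

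**Arbitrary norms.** Here we search over the norms of $b$ consecutive steps together. To separate two candidates, we play along the difference of their parameters and then against it. By the triangle inequality, the later terms of (2) can only increase the separation. Errors then grow by a polynomial factor once per block.

#### 4.2.2 Algorithms and Sample Complexity

Both algorithms follow the restart rule above.

**Algorithm 1 (NearEq-BallRL).** Put $\alpha_*=1/(128dH^2)$ and $\nu=\epsilon/(24\sqrt dH)$.

1. For each $\Theta\in\{(1-\alpha_*)^j:j\ge0\}$ with $\Theta\ge\epsilon/2$:
   - Call a step $k$ *heavy* if $r_k\Theta\ge32dH\nu$, and *light* otherwise.
   - For $h=H,\dots,1$ and $i\le d$, compare $u_h=\mathbf e_i$ with $u_h'=0$. At each $k>h$, both sequences play $\operatorname{dir}(\hat\vartheta_k)$ if $k$ is heavy and zero if it is light. Set $\hat\vartheta_{h,i}=y+\sum_{k>h,\ k\text{ light}}(\omega_k-\omega_k')r_k\Theta$.
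   - Query the greedy sequence $(\operatorname{dir}\hat\vartheta_h)_h$.
2. Output the greedy policy with the largest estimated value.

**Theorem 2.** *Under Assumptions 1–3, suppose the spread is at most $1/(128dH^2)$. With probability at least $1-\delta$, Algorithm 1 outputs an $\epsilon$-optimal policy using $\mathrm{poly}(d,H)\cdot\tilde O(\epsilon^{-2})$ trajectories and operations.*

**Algorithm 2 (Block-BallRL).** Given $1\le b\le H$, put
$$m=\lceil H/b\rceil,\quad G=16\sqrt dH^2,\quad P=500H^2G^2,\quad\nu=\epsilon/(18\sqrt dH^2P^m).$$

1. For all $h$ and $i$, compare $u_h=\mathbf e_i$ with $u_h'=0$, playing zero afterwards. Use the result to define coordinate $i$ of an affine map $\Phi_h:\mathbb R^H\to\mathbb R^d$ by $\Phi_h(\xi)_i=y+\sum_{k>h}(\omega_k-\omega_k')\xi_k$.
2. Divide the steps into intervals $I_1,\dots,I_m$ of length at most $b$, numbered from last to first. Set $\hat z=0$.
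3. For $j=1,\dots,m$, set $\Delta=1$. While $\Delta>P^j\nu$, call Halve$(I_j,\Delta)$ and replace $\Delta$ by $\Delta/2$.
4. Query the sequence $(\operatorname{dir}\Phi_h(\hat z))_h$ and output its policy.

**Halve$(I,\Delta)$.** Put $\eta=\Delta/P$.

1. List all $\xi$ that equal $\hat z$ outside $I$ and have $\xi_k\in\hat z_k+\eta\{-P,\dots,P\}$ for $k\in I$. Keep those with $\big|\|\Phi_k(\xi)\|-\xi_k\big|\le4\sqrt dH\eta$ for all $k\in I$.
2. While two survivors $\xi,\xi'$ have $|\xi_h-\xi_h'|>\Delta/4$ for some $h$:
   - Compare at step $h$ with $u_k=-u_k'=\operatorname{dir}(\Phi_k(\xi)-\Phi_k(\xi'))$ for $k\ge h$.
   - Let $\Lambda(x)$ be the expression (2) with each $(z_k,\vartheta_k)$ replaced by $(x_k,\Phi_k(x))$. Discard every survivor $x$ with $|\Lambda(x)-y|>G\eta$.
3. Replace $\hat z$ by any survivor.

**Theorem 3.** *Under Assumptions 1–3, Algorithm 2 outputs an $\epsilon$-optimal policy with probability at least $1-\delta$. It uses $(2dH)^{O(H/b)}\tilde O(\epsilon^{-2})$ trajectories and $(2dH)^{O(b+H/b)}\tilde O(\epsilon^{-2})$ operations.*

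**Remark.** At constant accuracy, $b=H$ gives polynomially many trajectories and time $2^{\tilde O(H)}$, while $b=\lceil\sqrt H\rceil$ gives time $2^{\tilde O(\sqrt H)}$. Theorem 1(c) matches these exponents, and those in between, up to logarithmic factors.

## 5 Conclusion

Ball structure makes linear $Q^*$ learnable from polynomially many trajectories for any parameter norms. Polynomial time is possible when the norms agree up to a sufficiently small inverse polynomial. It is impossible already for two close values, unless $\mathrm{NP}=\mathrm{RP}$.

Two questions remain. We have not located the critical spread between $1/(dH^2)$ and $H^{-2/3}$. Also, our hard instances use very different radii within one step, and we do not know whether they can be made nearly equal.

## Appendix A. Proof of Theorem 1

We use two published results.

**Gap formulas** (Dinur, 2007; Papadimitriou and Yannakakis, 1991). There are constants $\gamma\in(0,1)$ and $b_0\ge1$ and a polynomial-time reduction with the following properties. It maps a 3-CNF formula with $n_0$ clauses to a 3-CNF formula $\psi$ with $n\le n_0\,\mathrm{polylog}(n_0)$ variables, each in at most $b_0$ clauses. If the input is satisfiable, so is $\psi$. Otherwise $\psi$ is *far*, meaning that every assignment violates at least $\gamma n$ clauses. By adding unused variables and decreasing $\gamma$, we may take $n$ to be a square.

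**Expanders** (powers of the Margulis graphs; Hoory et al., 2006, Section 8). For every $\omega>0$ there are arbitrarily large constants $\Delta$ with the following property. For every square $n$, one can construct in polynomial time a symmetric stochastic $n\times n$ matrix $A$ such that $\Delta A$ is integral and
$$\|Af-\bar f\mathbf 1\|\le\omega\|f\|\quad\text{for all }f\in\mathbb R^n,$$
where $\bar f$ is the mean of $f$. We fix $\omega$ with $(400\omega)^2\le\gamma/(2b_0)$.

### A.1 Encoding the formula

Form a directed multigraph on $[n]$ with $\Delta A_{uv}$ arcs from $u$ to $v$. For each $u$, list its $\Delta$ outgoing and $\Delta$ incoming arcs, so that a loop is listed twice. Let $E_u$ be the set of listed arcs.

For large $\Delta$, the Gilbert–Varshamov bound gives a binary linear code $\mathcal C_0$ of length $2\Delta$, codimension at most $\Delta/2$ and relative distance at least $1/50$. Let $\mathcal C$ consist of the binary labelings of the arcs for which every list reads a word of $\mathcal C_0$. Its dimension is at least $n\Delta/2\ge n$. Gaussian elimination therefore finds distinct arcs $e_1,\dots,e_n$ on which $\mathcal C$ takes all $2^n$ values. We identify the label of $e_i$ with variable $i$ of $\psi$.

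We use the following indexed family of sets of arcs, called *views*:

- the singleton $\{e\}$ for each arc $e$;
- $E_u$ for each vertex $u$;
- $N_i=\{e_i\}\cup\bigcup_{u:A_{iu}>0}E_u$ for each variable $i$;
- $N_C=\bigcup_{i\in C}N_i$ for each clause $C$.

Add empty views until their number $U$ is a square. Then $n\le U=O(n)$. Views have bounded size, and each arc lies in a bounded number of them. Put $K=\max_S2^{|S|}=O(1)$ and $D=\sum_S2^{|S|}=O(n)$.

A vector $x\in\mathbb R^D$ has a coordinate $x_S(w)$ for each view $S$ and each pattern $w\in\{0,1\}^S$. Let $\mathcal X$ be the set of solutions of these linear equations:

1. $\sum_wx_S(w)=1$ for every view $S$.
2. $x_T(w')=\sum_{w:\,w|_T=w'}x_S(w)$ for all views $T\subseteq S$ and all $w'$.
3. $x_{E_u}(w)=0$ if $w$ does not read a word of $\mathcal C_0$, and $x_{N_C}(w)=0$ if $w$ violates $C$.

Let $\mathcal L$ be the solution space of the homogeneous system.

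If $\psi$ is satisfiable, extend a satisfying assignment to a word of $\mathcal C$, and let $x_S^*$ be the indicator of that word's restriction to $S$. Then $x^*\in\mathcal X$ and $\|x^*\|^2=U$. If $\mathcal X$ is empty, the reduction rejects at once, so assume it is nonempty.

For $c\in\mathcal L$ and a nonempty view $S$, let $y_S\ge y_S'$ be the two largest entries of $c_S$. Given $\kappa>0$, call $S$ *split* if $y_S'\ge\kappa y_S>0$.

**Lemma 4.** *There is an absolute rational constant $\kappa\in(0,1)$ such that, if $\psi$ is far, every $c\in\mathcal L$ satisfies*
$$\sum_{S\text{ split}}y_S^2\ge\kappa\|c\|^2.$$

**Proof.** Each $c_S$ sums to zero, so its positive and negative parts have the same mass $m_S=\|c_S\|_1/2$. Let $w_S$ maximize $c_S$, and let $g_S=m_S-c_S(w_S)$ be the positive mass away from $w_S$.

For views $T\subseteq S$, let $n_{S,T}$ be the negative mass of $c_S$ on the patterns with $w|_T\ne w_S|_T$. We claim that

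$$m_T\le m_S,\qquad n_{S,T}\le m_T+g_S,\qquad m_T>2g_S\ \Rightarrow\ w_T=w_S|_T.\tag{3}$$

The first statement holds because taking a marginal does not increase the $\ell_1$ norm. The second follows from
$$m_T\ge c_T(w_S|_T)=-\sum_{w:\,w|_T\ne w_S|_T}c_S(w)\ge n_{S,T}-g_S.$$
For the third, the positive mass of $c_T$ away from $w_S|_T$ is at most $g_S$. Hence $c_T(w_S|_T)\ge m_T-g_S>g_S$, which makes it the unique largest entry.

Put $f_u=m_{E_u}$. In three steps we bound $\|m\|$ by a constant multiple of $\|g\|$.

*Step 1: $\|m\|=O(\|f\|+\|g\|)$.* Each pattern with a negative entry in $c_S$ differs from $w_S$ on some arc. By (3),
$$m_S\le\sum_{e\in S}n_{S,\{e\}}\le\sum_{e\in S}\big(f_{\mathrm{tail}(e)}+g_S\big).$$
Square and sum over $S$, using the bounded sizes, overlaps and degrees.

*Step 2: $\|f\|\le100(\sqrt n\bar f+\|g\|)$.* If $c_{E_u}\neq0$, its support contains $w_{E_u}$ and consists of words of $\mathcal C_0$. Each pattern with a negative entry therefore differs from $w_{E_u}$ on at least a $1/50$ fraction of the list of $u$. Average the second inequality of (3) over this list, and bound $m_{\{e\}}$ by the value of $f$ at the other endpoint of $e$. This gives
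$$f_u/50\le(Af)_u+g_{E_u},$$
which also holds when $c_{E_u}=0$. Thus $\|f\|/50\le\sqrt n\bar f+\omega\|f\|+\|g\|$, and $\omega\le1/100$.

*Step 3: $\sqrt n\bar f=O(\|g\|)$.* We may assume $\sqrt n\bar f>\|g\|$, so that $\|f\|\le200\sqrt n\bar f$. Call variable $i$ *weak* if $(Af)_i<\bar f/2$. By expansion, at most $(400\omega)^2n\le\gamma n/(2b_0)$ variables are weak. Every other variable has $m_{N_i}\ge\max_{u:A_{iu}>0}f_u\ge\bar f/2$.

Assign to each variable $i$ the value $w_{N_i}(e_i)$. Suppose a clause $C$ has no weak variable and $g_{N_C}<\bar f/4$. By (3), the assignment agrees with $w_{N_C}$ on the variables of $C$. Also $m_{N_C}>0$, so $w_{N_C}$ is in the support of $c_{N_C}$ and satisfies $C$.

The assignment violates at least $\gamma n$ clauses, and at most $\gamma n/2$ clauses contain a weak variable. So at least $\gamma n/2$ clauses have $g_{N_C}\ge\bar f/4$. Hence $\|g\|^2\ge\gamma n\bar f^2/32$.

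*Conclusion.* The three steps give $\|m\|\le C_1\|g\|$ for an absolute integer $C_1\geq 1$. Views with $g_S<m_S/(2C_1)$ contribute at most a quarter of $\|g\|^2$. Every other view with $g_S>0$ satisfies
$$y_S\ge y_S'\ge g_S/K\ge y_S/(2KC_1),$$
so it is split for $\kappa=1/(8K^2C_1^2)$. Since $\|c\|\le2\|m\|$,
$$\sum_{S\text{ split}}y_S^2\ge\frac{3\|g\|^2}{4K^2}\ge\frac{3\|c\|^2}{16K^2C_1^2}\ge\kappa\|c\|^2.\qquad\blacksquare$$

### A.2 Chords

Put $\beta=1-\alpha$ and $\tau=2k/(k^2+1)$. Then $\beta^2+\tau^2=1$ and $\alpha\le\tau^2\le2\alpha$. Choose $k_0$ so that $\tau\le\sqrt\kappa/4$. With $l=\lceil8/(\alpha\kappa)\rceil$, define
$$\lambda=\beta\frac{2l}{l^2+1},\qquad o=\Big(\beta\frac{l^2-1}{l^2+1},\,0\Big).$$
Thus $\|o\|^2+\lambda^2=\beta^2$, $\lambda\le\alpha\kappa/4$ and $\lambda=\Theta(\alpha)$.

**Lemma 5.** *In time $\mathrm{poly}(1/\alpha)$ one can construct a set $\mathcal Q$ of $O(1/\tau)$ pairs $(p,q)$ of oppositely directed rational vectors in the plane, including $((0,\tau),(0,-\tau))$, with two properties.*

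1. *Each pair satisfies $\|o+p\|^2=\|o+q\|^2=1-\lambda^2$ and $\|p\|,\|q\|\le\tau/\sqrt\kappa$.*
2. *For every $\xi\in[\kappa,1]$, some pair satisfies $\|p+\xi q\|\le\alpha/2$.*

**Proof.** The condition $\|o+p\|^2=1-\lambda^2$ defines the circle $2\langle o,p\rangle+\|p\|^2=\tau^2$. Substitution shows that if $p$ is on this circle, so is $q=-\tau^2p/\|p\|^2$.

The circle contains $(0,\tau)$. It also contains a point of norm $\tau^2/(\sqrt{1-\lambda^2}+\|o\|)\le\tau^2$. Hence $\|p\|^2/\tau^2$ takes every value in $[\kappa,1]$.

Lines of rational slope through $(0,\tau)$ meet the circle in rational points. Using slopes with $O(\log(1/\alpha))$ bits, select $O(1/\tau)$ such points, including $(0,\tau)$, whose values $\|p\|^2/\tau^2$ lie in $[\kappa,1]$ and form a $(\tau\sqrt\kappa/4)$-net of it. The first property follows. For the net point nearest to $\xi$,
$$\|p+\xi q\|=\|q\|\cdot\big|\|p\|^2/\tau^2-\xi\big|\le\tau^2/4\le\alpha/2.\qquad\blacksquare$$

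### A.3 The MDP

We first treat full access, with $d=D+2$.

**Steps.** A *step type* consists of a view $S$, an ordered pair of distinct patterns $w,w'$ on $S$, and a pair $(p,q)\in\mathcal Q$. There are $M=O(n/\tau)$ types. For a step $h$ of this type, define the affine maps
$$\theta_h(x)=\Big(o+x_S(w)p+x_S(w')q,\ \frac{\lambda}{\sqrt U}x\Big),\qquad t_h(x)=\beta+\alpha\big(x_S(w)+x_S(w')\big).$$

The first $n$ steps are the *opening*. Step $i\le n$ has $S=\{e_i\}$, $w=1$, $w'=0$ and $p=-q=(0,\tau)$. The remaining steps form *rounds*, each of which lists all $M$ types in a fixed order. There are $J=\lfloor(H-n)/M\rfloor$ complete rounds, and possibly one incomplete round.

**States.** A state is the sequence of actions played so far, so transitions are deterministic. A sequence of $H$ actions is *terminal*. Each state $s$ carries an affine function $F_s$ on $\mathcal X$. The initial function is the constant $1/2$. If action $a$ at step $h$ leads from $s$ to $s'$, then

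$$F_{s'}(x)=F_s(x)+\langle a,\theta_h(x)\rangle-\rho(s)t_h(x).\tag{4}$$

We write $F_s(x)=v+\langle c,x\rangle$ with $c\in\mathcal L$, and call $c$ the debt.

For $a=(a^0,a^1)\in\mathbb R^2\times\mathbb R^D$, the increment in (4) has gradient

$$\Gamma=(\langle a^0,p\rangle-\alpha\rho)\,\mathbf e_{S,w}+(\langle a^0,q\rangle-\alpha\rho)\,\mathbf e_{S,w'}+\frac\lambda{\sqrt U}a^1.\tag{5}$$

Let $\Pi$ be the orthogonal projection onto $\mathcal L$, and let $x^0$ be the point of $\mathcal X$ of least norm. Since $x=x^0+\Pi x$ on $\mathcal X$, the update is
$$c'=c+\Pi\Gamma,\qquad v'=v+\langle a^0,o\rangle-\rho\beta+\langle\Gamma,x^0\rangle.$$

**Radii.** Put
$$\chi=\frac\kappa{72},\qquad\mu=\frac{\chi\alpha\kappa}{16},\qquad\zeta=\frac{\lambda\mu}{100},\qquad\sigma_j=\frac{\zeta(1-\mu)^{j-1}}{\sqrt U}.$$
Opening steps have radius $\zeta/U$. Every step of round $j$ has *base radius* $\mu\sigma_j/M$.

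Let $c$ be the debt at the start of round $j$. If $\|c\|\le\sigma_j$, then for each split view $S$ one step of the round receives the *additional radius* $\chi y_S$. In that step, $w$ and $w'$ are the positions of $y_S$ and $y_S'$, and $(p,q)$ is given by Lemma 5 for $\xi=y_S'/y_S$. Ties are broken in a fixed order. If $\|c\|>\sigma_j$, no radius is added.

**Features.** The chord from $o+p$ to $o+q$ has half-length at most $1/4$, so its line has distance at least $\sqrt{1-\lambda^2-1/16}$ from the origin. Hence there is a rational $\mathbf n_h\in\mathbb R^2$ with $\|\mathbf n_h\|\le1.1$ and $\langle\mathbf n_h,\cdot\rangle=1$ on that line. Define
$$\varphi(s)=\Big((v-\rho(s)\beta)\,\mathbf n_h,\ \frac{\sqrt U}\lambda\big(c-\alpha\rho(s)(\mathbf e_{S,w}+\mathbf e_{S,w'})\big)\Big).$$
By substitution,

$$\langle\varphi(s),\theta_h(x)\rangle=F_s(x)-\rho(s)t_h(x)\quad\text{for all }x\in\mathcal X.\tag{6}$$

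Nothing so far depends on $x^*$, and all quantities are rational for rational actions. In each round, a common denominator of $(v,c)$ is multiplied by an integer of $\mathrm{poly}(n,H,1/\alpha)$ bits and by the denominators of that round's actions. So transitions, radii and features are exactly computable in polynomial time.

**Rewards.** Suppose $\psi$ is satisfiable. Rewards are zero before step $H$. An action that leads to a terminal state $s$ gives a Bernoulli reward with mean $F_s(x^*)$.

We need one estimate on (5). Its first two terms together have norm at most $\rho(\|p\|+\|q\|+2\alpha)\le2.5\rho\tau/\sqrt\kappa$, and they are orthogonal for different views. Consider steps in distinct views $S$, with radii $\rho_S$ and any admissible actions. Since $\sum_S\rho_S\le\sqrt U(\sum_S\rho_S^2)^{1/2}$ and $\lambda\le\tau/2$,

$$\Big\|\sum_S\Gamma_S\Big\|\le B\Big(\sum_S\rho_S^2\Big)^{1/2},\qquad B=\frac{3\tau}{\sqrt\kappa}\le1.\tag{7}$$

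The gradient is linear in $(a,\rho)$. We may therefore divide each action proportionally between its base radius and its additional radius. By (7):

- the opening produces a debt of norm at most $\sqrt n\,\zeta/U\le\sigma_1$;
- the base parts of round $j$ move the debt by at most $\mu\sigma_j$;
- the additional parts of round $j$ move it by at most $\chi\sigma_j$.

The same bounds hold for any initial segment of the opening or of a round.

**Lemma 6.** *If $\psi$ is satisfiable, the MDP belongs to $\mathcal M_\alpha$, with $\theta_h^*=\theta_h(x^*)$.*

**Proof.** At most one of $x_S^*(w)$ and $x_S^*(w')$ equals one. Lemma 5 and $\|x^*\|^2=U$ then give $\|\theta_h^*\|=t_h(x^*)\in\{\beta,1\}$.

Consequently the increment in (4), evaluated at $x^*$, has maximum zero over the ball. Backward induction gives $V_h^*(s)=F_s(x^*)$. By (6),
$$Q_h^*(s,a)=F_{s'}(x^*)=\langle\varphi(s)+a,\theta_h^*\rangle.$$

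It remains to check boundedness. The radii of round $j$ sum to at most $(\chi\sqrt U+\mu)\sigma_j\le\sqrt U\sigma_j$. Summing geometric series, every trajectory and every state satisfy
$$\sum_h\rho(s_h)\le\frac{2\zeta}\mu=\frac\lambda{50},\qquad\sqrt U\|c\|\le\frac{2\zeta}\mu=\frac\lambda{50},\qquad\sqrt U\rho(s)\le\zeta\le\frac\lambda{100}.$$
Each step lowers $F_s(x^*)$ by at most $2\rho(s)$. So $F_s(x^*)\in[0.46,0.5]$, which makes the rewards well defined, and $v\in[0.44,0.52]$. Finally,
$$\|\varphi(s)+a\|\le0.52\cdot1.1+0.02+0.02+0.02<1.\qquad\blacksquare$$

**Lemma 7.** *If $\psi$ is far, every terminal state has $\|c\|\le2\sigma_{J+1}$.*

**Proof.** We show by induction that $\|c\|\le\sigma_j$ at the start of round $j$. We have seen this for $j=1$.

Put $Y^2=\sum_{S\text{ split}}y_S^2$, so that $\|c\|\le Y/\sqrt\kappa$ by Lemma 4. Let $\Gamma_S$ be the gradient of the additional part for a split view $S$, which has radius $\rho_S=\chi y_S$. By (5) and the choice of chord, every action satisfies
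$$\langle c,\Gamma_S\rangle\le\rho_S\Big(\|y_Sp+y_S'q\|-\alpha(y_S+y_S')+\frac{\lambda\|c\|}{\sqrt U}\Big)\le\rho_S\Big(-\frac{\alpha y_S}2+\frac{\lambda\|c\|}{\sqrt U}\Big).$$
Let $\Gamma=\sum_S\Gamma_S$. Since $\lambda\le\alpha\sqrt\kappa/4$,
$$\langle c,\Gamma\rangle\le-\chi\alpha Y^2/2+\chi\lambda Y\|c\|\le-\chi\alpha Y^2/4.$$
By (7), $\|\Gamma\|^2\le18\alpha\chi^2Y^2/\kappa=\chi\alpha Y^2/4$. As $c\in\mathcal L$,
$$\|c+\Pi\Gamma\|^2\le\|c\|^2-\chi\alpha Y^2/4\le(1-4\mu)\|c\|^2.$$
After adding the base parts, the debt has norm at most $(1-2\mu)\sigma_j+\mu\sigma_j=\sigma_{j+1}$. This completes the induction. An incomplete last round adds at most $\sigma_{J+1}$. $\blacksquare$

**Dimension two.** For trajectory learning, apply Lemma 5 with $\lambda=0$ and $o=(\beta,0)$, and delete the last $D$ coordinates of the parameters and actions. Keep the previous values of $\chi,\mu$ and $\zeta$. The last term of (5) disappears, so all bounds on debts and radii remain valid. Define $\varphi(s)=(F_s(x^*)-\rho(s)t_h(x^*))\mathbf n_h$. Then (6) holds at $x^*$, and Lemmas 6 and 7 follow as before. This offset depends on $x^*$, but trajectory learning never reveals it.

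### A.4 The reduction

**Lemma 8.** *There are absolute constants $C,c_0>0$ with the following property. Let $L\ge1$ and $H\ge C\alpha^{-3/2}nL$. Suppose a learner solves the task of Theorem 1 at horizon $H$ with at most $2^L$ samples in time $T$. Then a randomized algorithm running in time $\mathrm{poly}(H,T)$ accepts a satisfiable $\psi$ with probability at least $1/2$, and never accepts a far one.*

**Proof.** We have $M=O(n\alpha^{-1/2})$ and $\mu=\Theta(\alpha)$. So a large $C$ ensures $\mu J\ge L$ and $d\le H$.

Run the learner on the construction. Reject if it exceeds its budgets or plays an inadmissible action. When it samples the reward for reaching a terminal state with data $(v,c)$, accept if $\|c\|>2\sigma_{J+1}$. Otherwise return a Bernoulli variable with mean $v$, clipped to $[0,1]$.

If the learner outputs a policy, execute the opening. Set variable $i$ to one exactly when the second coordinate of $a_i$ is positive. Accept if this assignment violates fewer than $\gamma n$ clauses, and reject otherwise.

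If $\psi$ is far, neither acceptance rule can apply, by Lemma 7.

Now let $\psi$ be satisfiable. For each reward that we return, the error in the mean is at most
$$|\langle c,x^*\rangle|\le2\sqrt U\sigma_{J+1}\le e^{-L}/50.$$
We can thus couple the simulation with a true run so that, with probability at least $49/50$, they agree until the simulation stops. Sampling with $L+O(1)$ random bits per reward costs at most another $1/50$.

It remains to check that a $c_0\alpha^3$-optimal policy is accepted. In opening step $i$, the parameter has norm one, and its second coordinate is $\tau$ or $-\tau$ according to the value of variable $i$. If we decode that variable incorrectly, then $\langle a_i,\theta_i^*\rangle\le\beta\zeta/U$. This step then contributes at least $\alpha\zeta/U$ to (1).

Since $\alpha\zeta=\Theta(\alpha^3)$ and $U=O(n)$, a small $c_0$ allows at most $\gamma n/(2b_0)$ incorrect variables. The decoded assignment then violates at most $\gamma n/2$ clauses. We therefore accept with probability at least $2/3-2/50>1/2$. $\blacksquare$

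**Proof of Theorem 1.** For (a), take $L=n$ and $H=\lceil C\alpha^{-3/2}n^2\rceil$. For large $n$, a polynomial-time learner uses fewer than $2^n$ samples. Lemma 8 then places 3-SAT in RP.

For (b), make the same choices with $k=n^j$, where $j$ is a fixed integer. Then $\alpha=\Theta(n^{-2j})$ and $H=\Theta(n^{3j+2})$. If $j$ is large enough in terms of $\eta$, then $H^{-2/3}\le\alpha\le H^{-2/3+\eta}$ for all large $n$.

For (c), let $H$ be the least integer with $H\ge C\alpha^{-3/2}nL(H)$. Since $1\le L(H)\le\sqrt H$, we have $n\le H=O(n^2)$. Minimality of $H$ and monotonicity of $L$ give $H/L(H)=O(n)$. Lemma 8 therefore decides the original formula in time $2^{O(n/\log^{C_0}n)}$. As $n\le n_0\,\mathrm{polylog}(n_0)$, this is $2^{o(n_0)}$ for a large absolute $C_0$, contradicting rETH. $\blacksquare$

## Appendix B. Proofs of Theorems 2 and 3

Each restart at least doubles some $r_h\in[\iota,1]$, so there are at most $1+H\log_2(1/\iota)$ passes. The proofs below bound the number of queries in a pass when the estimates are accurate. These bounds also apply to a pass that ends in a restart.

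Let $Q$ be the resulting bound on the total number of queries, and stop the algorithm if it is exceeded. Use $\lceil\log(2Q(H+1)/\delta)/(2\iota^2)\rceil$ fresh trajectories per query. By Hoeffding's inequality and a union bound, all estimates are accurate within $\iota$ with probability at least $1-\delta$. We work on this event.

For $u=\operatorname{dir}(\hat\vartheta)$ and $\vartheta\ne0$, we will use

$$0\le\|\vartheta\|-\langle u,\vartheta\rangle\le\min\Big\{2\|\hat\vartheta-\vartheta\|,\ \frac{2\|\hat\vartheta-\vartheta\|^2}{\|\vartheta\|}\Big\}.\tag{8}$$

The first upper bound follows from the triangle inequality and also holds for $\vartheta=0$. The second is immediate if $\hat\vartheta=0$. Otherwise the middle expression equals $\frac12\|\vartheta\|\,\|u-\operatorname{dir}\vartheta\|^2$, and $\|u-\operatorname{dir}\vartheta\|\le2\|\hat\vartheta-\vartheta\|/\|\vartheta\|$.

**Lemma 9.** *The following hold for queries that cause no restart.*

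1. *The result $y$ of a comparison is within $\nu$ of (2).*
2. *If $\|\hat\vartheta_h-\vartheta_h\|\le E$ for all $h$ and the sequence $(\operatorname{dir}\hat\vartheta_h)_h$ is queried, then its policy is $6HE$-optimal.*

**Proof.** Subtract (1) for the two compared policies. They agree before step $h$, so those terms cancel, and they have the same expected radius $\bar\rho_h$ at step $h$.

We have $|\bar\rho_h-r_h|\le2\iota$. Indeed, either $r_h$ is an estimate of $\bar\rho_h$, or $r_h=\iota$ and $\bar\rho_h\le3\iota$. The value estimates thus contribute an error of at most $2\iota$, step $h$ at most $4\iota$, and each later step at most $4\iota$. The total is at most $6H\iota=\nu$.

For the second part, the expected radius at step $h$ is at most $2r_h+\iota\le3r_h$. Now apply (1) and (8). $\blacksquare$

**Proof of Theorem 2.** A pass makes $O(d^2H^3\log(2/\epsilon))$ queries, which gives the complexity bound.

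If all norms are below $\epsilon/2$, every policy is $\epsilon$-optimal by (1). Otherwise some guess $\Theta$ satisfies $(1-2\alpha_*)\Theta\le\|\theta_h^*\|\le\Theta$ for all $h$. For this guess we prove $\|\hat\vartheta_h-\vartheta_h\|\le2\sqrt d\,\nu$ by backward induction.

Put $Z=32dH\nu$, and note that $|\omega_k-\omega_k'|\le2$. We bound the contribution of each step $k>h$ to the error of $\hat\vartheta_{h,i}$.

- A light step contributes at most $2|z_k-r_k\Theta|\le4\alpha_*Z=\nu/H$.
- A heavy step has $z_k\ge Z/2$. By (8) and the induction hypothesis, it contributes at most $2\cdot8d\nu^2/(Z/2)=\nu/H$.

By Lemma 9, each coordinate has error at most $2\nu$, which completes the induction.

The greedy policy for this guess has loss at most $12\sqrt dH\nu=\epsilon/2$. Selecting by estimated value loses at most a further $2\iota\le\epsilon/2$. $\blacksquare$

For Algorithm 2, Lemma 9 and the definition of $\Phi_h$ give

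$$\|\Phi_h(z)-\vartheta_h\|\le\sqrt d\,\nu,\qquad\|\Phi_h(\xi)-\Phi_h(\xi')\|\le2\sqrt dH\max_{k>h}|\xi_k-\xi_k'|.\tag{9}$$

**Lemma 10.** *Let $\eta=\Delta/P\ge\nu$. Suppose $|\hat z_k-z_k|\le\Delta$ for $k\in I$, and $|\hat z_k-z_k|\le\eta$ for $k>\max I$. Then Halve$(I,\Delta)$ completes fewer than $2|I|$ comparisons. Unless there is a restart, it ends with $|\hat z_k-z_k|\le\Delta/2$ for all $k\in I$.*

**Proof.** *A good candidate survives.* Some listed point $\xi^*$ satisfies $|\xi_k^*-z_k|\le\eta$ for all $k\ge\min I$. By (9), $\|\Phi_k(\xi^*)-\vartheta_k\|\le3\sqrt dH\eta$ for these $k$, so $\xi^*$ passes the norm test. In every comparison,
$$|\Lambda(\xi^*)-y|\le\eta+6\sqrt dH\eta+4(H-1)\big(\eta+3\sqrt dH\eta\big)\le G\eta.$$
So $\xi^*$ is never discarded. When the loop ends, every survivor is within $\Delta/4+\eta\le\Delta/2$ of $z$ on $I$.

*Each comparison separates its pair.* Put $e_k=\Phi_k(\xi)-\Phi_k(\xi')$ and $\delta_k=\xi_k-\xi_k'$. Both vanish for $k>\max I$. For $k\in I$, the norm test gives $|\delta_k|\le\|e_k\|+8\sqrt dH\eta$. Therefore
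$$\Lambda(\xi)-\Lambda(\xi')=2\|e_h\|+\sum_{k>h}\Big[\omega_k(\|e_k\|-\delta_k)+\omega_k'(\|e_k\|+\delta_k)\Big]\ge\frac\Delta2-2G\eta\ge\frac\Delta4.$$

*There are few comparisons.* For comparison $j$, let $g_j\in\mathbb R^I$ be the gradient of $\Lambda$ in the coordinates of $I$, and let $v_j=(\xi-\xi')|_I/\Delta$. By (9), $\Lambda$ is $G$-Lipschitz in the maximum norm, so $\|g_j\|\le G$.

Put $\varsigma=G/P$. The pair used in comparison $j$ survived all earlier comparisons. Hence
$$\|v_j\|^2\le4H,\qquad\langle g_j,v_j\rangle\ge\tfrac14,\qquad|\langle g_i,v_j\rangle|\le2\varsigma\quad(i<j).$$
Let $\Sigma_j=\varsigma^2\mathrm{Id}+\sum_{i<j}g_ig_i^\top$. For $j\le2H$ we have $v_j^\top\Sigma_jv_j\le16H\varsigma^2$. By Cauchy–Schwarz,
$$\frac{\det\Sigma_{j+1}}{\det\Sigma_j}=1+g_j^\top\Sigma_j^{-1}g_j\ge\frac{P^2}{256HG^2}.$$
Suppose $2|I|$ comparisons were completed. Every eigenvalue of $\Sigma_{2|I|+1}$ is at most $3HP^2\varsigma^2$, so comparing determinants gives
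$$\Big(\frac{P^2}{256HG^2}\Big)^2\le3HP^2.$$
This implies $P<444H^{3/2}G^2$, contrary to the choice of $P$. $\blacksquare$

**Proof of Theorem 3.** We show by induction on $j$ that block $I_j$ ends with error at most $P^j\nu$. Its initial error is at most one. Whenever Halve is called on it, $\eta=\Delta/P>P^{j-1}\nu$, so $\eta$ bounds both $\nu$ and the errors of the blocks already processed. Thus Lemma 10 applies to every call.

By (9), the final estimates satisfy
$$\|\Phi_h(\hat z)-\vartheta_h\|\le3\sqrt dHP^m\nu=\frac{\epsilon}{6H}.$$
Lemma 9 shows that the output is $\epsilon$-optimal.

A pass makes $O(dH+H\log(1/\nu))$ queries, and $1/\iota=(2dH)^{O(H/b)}/\epsilon$. This gives the number of trajectories. Each call to Halve makes polynomially many scans of at most $(2P+1)^b=(2dH)^{O(b)}$ candidates, which gives the number of operations. $\blacksquare$
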